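\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,natbib}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Calibrating convexity tests for a discrete distribution: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the two tests of Balabdaoui, Durot
and Koladjo for convexity of a finitely supported probability mass function are
asymptotically calibrated. It rests on an exact formula for the convex
least-squares estimator, and it also gives the limiting type I error of the
first test.
\end{abstract}

\section{The testing problem}\label{sec:pb}

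Shape constraints are by now a common tool for estimating a probability mass
function (pmf), see \cite{JW09} for monotonicity and \cite{DHKR13} for
convexity. In the application of \cite{DHKR15} to species richness, convexity is
an assumption that has to be checked, and \cite{BDK18} built two tests for this
purpose. Their main theorem states that the first test is asymptotically
calibrated. Its proof adapts the limit theory of \cite{BDK17}, where the convex
least-squares estimator and its limit are characterized through twice cumulated
sums. It also uses a rank computation for the second differences of a Gaussian
vector, and the log-concavity of Gaussian measures. Later, \cite{GH18} avoided
this limit theory by changing the test statistic, and \cite{BD24} combined it
with another rule for selecting knots. Here we keep the original tests and prove
their calibration from basic properties of projections, the law of large
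numbers, the central limit theorem and the portmanteau theorem.

Let $X_1,\dots,X_n$ be i.i.d.\ with a pmf $p_0$ whose support is
$\{0,\dots,S\}$, where $S\geq1$ is unknown, and let $p_n$ be their empirical
pmf. For a sequence $p$ and $k\geq1$, write
$\Delta p(k)=p(k+1)-2p(k)+p(k-1)$. The sequence is convex if $\Delta p(k)\geq0$
for all $k\geq1$, and its knots are the points where $\Delta p(k)>0$. The null
hypothesis $H_0$ is that $p_0$ belongs to the set $\mathcal C_1$ of convex pmf's
on $\NN$. It is rejected for large values of
\[
T_n=\sqrt n\,\|p_n-\hat p_n\|,
\]
where $\|\cdot\|$ is the $\ell_2$-norm and $\hat p_n$ is the element of
$\mathcal C_1$ closest to $p_n$. This element exists and is unique for every
sample \citep{DHKR13}; Lemma \ref{lem:exact} below shows this directly for the
samples that matter to us.

Write $d(u,\K)$ for the Euclidean distance from a vector $u$ to a set $\K$, and
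consider the closed convex cone
\[
\K_0=\big\{g=(g(0),\dots,g(S+1)):\ \Delta g(k)\geq0
\text{ whenever }1\leq k\leq S\text{ and }\Delta p_0(k)=0\big\}.
\]
Let $g_0$ be a centered Gaussian vector with dispersion matrix
$\Gamma_0=\big(\mathbf 1_{\{i=j\}}p_0(i)-p_0(i)p_0(j)\big)_{0\leq i,j\leq S+1}$.

\begin{theorem}\label{th:limit}
If $H_0$ holds, then $T_n$ converges in distribution to $\hat T_0=d(g_0,\K_0)$.
\end{theorem}

Theorems \ref{th:limit}, \ref{th:cond}, \ref{th:main} and \ref{th:lf} correspond
to the theorems with the same numbers in the arXiv version of \cite{BDK18}, to
which all our comments refer. That version prints $\hat T_0$ and its simulated
counterparts as squared distances, and $T_n$ as a distance. They have to be on
the same scale (see Section \ref{sec:ex}), so we use distances throughout.
Squaring all of them gives the same tests.

\section{Calibrating by estimating the knots}\label{sec:knots}

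Let $S_n=\max_{i\leq n}X_i$, and define $\Gamma_n$ as $\Gamma_0$ with
$(p_n,S_n)$ in place of $(p_0,S)$. Given the sample, let $g_n$ be a centered
Gaussian vector with dispersion matrix $\Gamma_n$. Fix positive numbers $v_n$
such that
\begin{equation}\label{eq:vn}
v_n\to0\quad\text{and}\quad\sqrt n\,v_n\to\infty,
\end{equation}
and estimate $\K_0$ by
\[
\K_n=\big\{g\in\RR^{S_n+2}:\ \Delta g(k)\geq0
\text{ whenever }1\leq k\leq S_n\text{ and }\Delta\hat p_n(k)\leq v_n\big\}.
\]

\begin{theorem}\label{th:cond}
The vector $g_n$ has a unique projection $\hat g_n$ onto $\K_n$, and $\hat g_n$
and $\hat T_n=d(g_n,\K_n)$ are measurable. Under $H_0$ and \eqref{eq:vn}, the
conditional law of $\hat T_n$ given the sample converges weakly, in probability,
to the law of $\hat T_0$.
\end{theorem}

For $\alpha\in(0,1)$, the critical value of the first test is the conditional
quantile
\[
t_{\alpha,n}=\inf\big\{t:\ P(\hat T_n\leq t\mid X_1,\dots,X_n)\geq1-\alpha\big\}.
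\]
The main theorem of \cite{BDK18} is the bound
$\limsup_nP(T_n>t_{\alpha,n})\leq\alpha$. We prove it in the following more
precise form, where $\rho_0=P(g_0\notin\K_0)$.

\begin{theorem}\label{th:main}
Under $H_0$ and \eqref{eq:vn}, for every $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}P(T_n>t_{\alpha,n})=\min(\alpha,\rho_0)\leq\alpha.
\]
Moreover, $\rho_0=0$ if all of $1,\dots,S$ are knots of $p_0$, and
$\rho_0\geq1/2$ otherwise.
\end{theorem}

The proof has two steps. The first one shows that, once $p_n$ is close to $p_0$,
the error $\hat p_n-p_0$ is \emph{equal} to the projection of $p_n-p_0$ onto
$\K_0$. Approximating a constraint set by a cone goes back to \cite{Ch54}, see
also \cite{Za71} and, for tests based on the distance to a convex set,
\cite{FS19}. For a polyhedron and its tangent cone, the approximation is known
to be locally exact \citep[Section 4.1]{FP03}. In our case $\mathcal C_1$ is
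infinite-dimensional, and $\K_0$ ignores both the total mass and the constraints
beyond $S$. The observation that replaces the earlier limit theory is that the
projection satisfies these omitted constraints automatically, because $\K_0$
contains the constant vectors and the indicator of $S+1$.

The second step deals with the random critical value. The usual argument proves
that it converges, and requires the limiting distribution function to be
continuous and strictly increasing at its $(1-\alpha)$-quantile, see
\cite{FS19}. For the distance to a cone this can be checked in polar coordinates
when the quantile is positive, as in \citet[Appendix B]{Na26}, but here the
quantile may be zero. We use instead the classical fact that convex sets are
continuity sets for any law with a density, which was exploited by \cite{RR62}.
This covers the atom at zero, and neither strict monotonicity nor convergence of
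the critical value is needed.

\section{Calibrating without estimating the knots}\label{sec:lf}

The second test keeps all the constraints. Let $\tilde\K_n$ be the cone of all
$g\in\RR^{S_n+2}$ with $\Delta g(k)\geq0$ for $1\leq k\leq S_n$, and let
$\tilde t_{\alpha,n}$ be the conditional $(1-\alpha)$-quantile of
$d(g_n,\tilde\K_n)$. A convex $p_0$ has no knot in $\{1,\dots,S\}$ exactly when
it is triangular, that is, when $p_0(j)$ is proportional to $(S+1-j)_+$.

\begin{theorem}\label{th:lf}
Under $H_0$, we have $\limsup_nP(T_n>\tilde t_{\alpha,n})\leq\alpha$ for every
$\alpha\in(0,1)$. If $p_0$ is triangular, then $P(T_n>\tilde t_{\alpha,n})$
tends to $\min(\alpha,\rho_0)$, which equals $\alpha$ for all $\alpha\leq1/2$.
\end{theorem}

In \cite{BDK18} the equality in the triangular case is stated with no condition
on $\alpha$. The theorem shows that it holds if and only if $\alpha\leq\rho_0$.
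That paper also leaves open whether other pmf's can be least favorable. As a
by-product, not used in the other proofs, we find that there are none.

\begin{theorem}\label{th:only}
If $p_0$ is convex and not triangular, then
$\limsup_nP(T_n>\tilde t_{\alpha,n})<\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

\section{An example}\label{sec:ex}

The triangular pmf $p_0=(2/3,1/3)$, for which $S=1$, explains the two places
where our statements depart from the printed ones. With $\xi$ standard Gaussian,
we can write $g_0=(\sqrt2/3)\,\xi\,(-1,1,0)$. The cone $\K_0$ is the half-space
$\{g(0)-2g(1)+g(2)\geq0\}$, so $\hat T_0=\xi_+/\sqrt3$.

First, $\hat T_0$ has an atom of mass $1/2$ at zero. The continuity asserted in
\citet[Lemma 5.3]{BDK18} thus holds only away from zero, and for $\alpha>1/2$
both tests have limiting type I error $1/2$ rather than $\alpha$.

Second, take $\alpha=0.05$ and let $z\approx1.645$ be the $0.95$-quantile of
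$\xi$. When $\K_n=\K_0$, the same computation gives
$t_{\alpha,n}=z\{3p_n(0)p_n(1)/2\}^{1/2}$, which tends to $z/\sqrt3$. Comparing
$T_n$ with the quantile $t_{\alpha,n}^2$ of the squared distance would therefore
give the limiting error $P(\xi>z^2/\sqrt3)$. This exceeds $\alpha$ since
$z<\sqrt3$, so a common scale is necessary.

\section{Proofs}\label{sec:proofs}

Assume $H_0$. We identify a finite vector with the sequence obtained by
appending zeros. The knots of $p_0$ lie in $\{1,\dots,S+1\}$, and $S+1$ is one
of them because $\Delta p_0(S+1)=p_0(S)$. Let $\delta>0$ be the smallest value
of $\Delta p_0$ at a knot. Put $Z_n=\sqrt n(p_n-p_0)$, so that $Z_n$ converges
in distribution to $g_0$ by the central limit theorem.

\subsection{Preparatory lemmas}

\begin{lemma}\label{lem:exact}
If $4\|p_n-p_0\|\leq\delta$, then $\hat p_n-p_0$ is the projection of $p_n-p_0$
onto $\K_0$. In particular, $T_n=d(Z_n,\K_0)$ and
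$\|\hat p_n-p_0\|\leq\|p_n-p_0\|$.
\end{lemma}

\noindent\textbf{Proof:} Let $u=p_n-p_0\in\RR^{S+2}$ and let $h$ be its
projection onto $\K_0$. As for any projection onto a closed convex cone,
\[
\|h\|\leq\|u\|\quad\text{and}\quad
\langle h,w\rangle\geq\langle u,w\rangle\ \text{ for all }w\in\K_0.
\]
The vectors $w=\pm(1,\dots,1)$ and $w=(0,\dots,0,1)$ belong to $\K_0$. They give
$\sum_jh(j)=\sum_ju(j)=0$ and $h(S+1)\geq u(S+1)=0$.

The sequence $q=p_0+h$ thus sums to one. It is convex, since
\begin{itemize}
\item at a knot $k$ of $p_0$, including $k=S+1$, we have
$\Delta q(k)\geq\delta-4\|h\|\geq0$;
\item at any other $k\leq S$, we have $\Delta q(k)=\Delta h(k)\geq0$;
\item $\Delta q(S+2)=h(S+1)\geq0$, and $\Delta q(k)=0$ for $k>S+2$.
\end{itemize}
A convex sequence that is eventually zero is non-increasing, hence non-negative.
Therefore $q\in\mathcal C_1$.

For any $p\in\mathcal C_1$, the restriction $r$ of $p-p_0$ to $\{0,\dots,S+1\}$
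belongs to $\K_0$, so
\[
\|p_n-p\|^2=\|u-r\|^2+\sum_{j>S+1}p(j)^2\geq\|u-h\|^2=\|p_n-q\|^2,
\]
with equality only if $p=q$. Hence $\hat p_n=q$, and
$T_n=\sqrt n\,d(u,\K_0)=d(Z_n,\K_0)$. \hfill$\Box$

\begin{lemma}\label{lem:cone}
Let $\K\subset\RR^{S+2}$ be a non-empty closed convex cone, let
$\alpha\in(0,1)$, and let $\tau_n$ be the conditional $(1-\alpha)$-quantile of
$d(g_n,\K)$ given the sample. Almost surely, the conditional law of $d(g_n,\K)$
converges weakly to the law of $d(g_0,\K)$. Moreover,
\[
P\big(d(Z_n,\K)>\tau_n\big)\to\min\{\alpha,P(g_0\notin\K)\}.
\]
\end{lemma}

\noindent\textbf{Proof:} The function $D=d(\cdot,\K)$ is continuous, convex and
positively homogeneous. Almost surely, $S_n=S$ for large $n$ and
$\Gamma_n\to\Gamma_0$, so the conditional law of $g_n$ converges weakly to that
of $g_0$. This gives the first claim.

The vectors $Z_n$, $g_n$ and $g_0$ lie almost surely in the space
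\[
H=\Big\{u\in\RR^{S+2}:\ \sum_ju(j)=0,\ u(S+1)=0\Big\}.
\]
Since $w^T\Gamma_0w=\mathrm{Var}\,w(X_1)$ vanishes only when $w$ is constant on
$\{0,\dots,S\}$, the vector $g_0$ has a positive density on $H$. The boundary of
a convex subset of $H$ therefore has probability zero. (Either the set lies in a
hyperplane of $H$, or it has an interior point and each ray from that point
meets the boundary at most once.) Let $F(t)=P(D(g_0)\leq t)$. The portmanteau
theorem in $H$, applied to the convex set $A_t=\{u\in H:D(u)\leq t\}$, gives for
\emph{every} $t\geq0$
\begin{equation}\label{eq:cv}
P(D(Z_n)\leq t)\to F(t)\quad\text{and}\quad
P(D(g_n)\leq t\mid X_1,\dots,X_n)\to F(t)\ \text{ a.s.}
\end{equation}
For $t>0$, homogeneity shows that $\{u\in H:D(u)=t\}$ lies in the boundary of
$A_t$. So $F$ has no jump on $(0,\infty)$, and it takes every value in
$[F(0),1)$.

By the second limit in \eqref{eq:cv}, we have $P(\tau_n\geq t)\to1$ if
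$F(t)<1-\alpha$, and $P(\tau_n\leq t)\to1$ if $F(t)>1-\alpha$. Also,
$\tau_n\geq0$. The first limit in \eqref{eq:cv} then gives
\begin{align*}
\liminf_nP(D(Z_n)\leq\tau_n)&\geq F(t)
  &&\text{if }t=0\text{ or }F(t)<1-\alpha,\\
\limsup_nP(D(Z_n)\leq\tau_n)&\leq F(t)
  &&\text{if }F(t)>1-\alpha.
\end{align*}
In each line, $t\geq0$ can be chosen so that $F(t)$ is arbitrarily close to
$\max\{1-\alpha,F(0)\}$. Since $F(0)=P(g_0\in\K)$, the lemma follows.
\hfill$\Box$

\subsection{Proofs of the theorems}

\noindent\textbf{Proof of Theorem \ref{th:limit}:} By Lemma \ref{lem:exact},
$T_n=d(Z_n,\K_0)$ with probability tending to one, and $d(\cdot,\K_0)$ is
continuous. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorems \ref{th:cond} and \ref{th:main}:} The sample
takes countably many values. For each of them $\K_n$ is a fixed closed convex
cone, so $\hat g_n$ and $\hat T_n$ are well-defined continuous functions of
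$g_n$. Hence they are measurable.

Take $n$ so large that $v_n<\delta/2$. By \eqref{eq:vn}, the event
\[
\Omega_n=\{S_n=S\text{ and }4\|p_n-p_0\|\leq v_n\}
\]
has probability tending to one. On $\Omega_n$, Lemma \ref{lem:exact} gives
$|\Delta\hat p_n(k)-\Delta p_0(k)|\leq4\|\hat p_n-p_0\|\leq v_n$ for all $k$.
Thus $\Delta\hat p_n(k)\geq\delta-v_n>v_n$ at the knots of $p_0$, and
$\Delta\hat p_n(k)\leq v_n$ elsewhere. Consequently,
\begin{equation}\label{eq:same}
\K_n=\K_0\quad\text{and}\quad T_n=d(Z_n,\K_0)\quad\text{on }\Omega_n.
\end{equation}
As $\Omega_n$ depends only on the sample, the limits in both theorems are those
of Lemma \ref{lem:cone} with $\K=\K_0$.

Finally, if all of $1,\dots,S$ are knots, then $\K_0=\RR^{S+2}$ and $\rho_0=0$.
If some $k\in\{1,\dots,S\}$ is not a knot, then
$\rho_0\geq P(\Delta g_0(k)<0)=1/2$, because the linear form
$u\mapsto\Delta u(k)$ is not zero on $H$. \hfill$\Box$

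\medskip
\noindent\textbf{Proof of Theorem \ref{th:lf}:} Take $v_n=n^{-1/4}$. Since
$\tilde\K_n\subset\K_n$, we have $\tilde t_{\alpha,n}\geq t_{\alpha,n}$. If
$p_0$ is triangular, then \eqref{eq:same} shows that the two cones, and so the
two quantiles, coincide on $\Omega_n$ for large $n$. Both claims now follow from
Theorem \ref{th:main}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:only}:} Let $k\leq S$ be a knot of
$p_0$, and let $\tilde\K_0\subset\K_0$ be the value of $\tilde\K_n$ when
$S_n=S$. The set
\[
O=\big\{u\in H:\ d(u,\tilde\K_0)>\alpha^{-1/2}\text{ and }
\Delta u(j)>0\text{ for all }j\in\{1,\dots,S\}\setminus\{k\}\big\}
\]
is open in $H$ and contained in $\K_0$. The only affine vector in $H$ is zero,
so $u\mapsto(\Delta u(1),\dots,\Delta u(S))$ is a bijection from $H$ onto
$\RR^S$. Choose $u\in H$ with $\Delta u(k)=-1$ and $\Delta u(j)=1$ for the other
$j\leq S$. Its large positive multiples lie in $O$, whence $P(g_0\in O)>0$.

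Since $d(g_n,\tilde\K_n)\leq\|g_n\|$ and $\Gamma_n$ has trace at most one,
Markov's inequality gives $\tilde t_{\alpha,n}\leq\alpha^{-1/2}$. The disjoint
events $\{d(Z_n,\K_0)>\tilde t_{\alpha,n}\}$ and $\{Z_n\in O\}$ are therefore
both contained in $\{d(Z_n,\tilde\K_0)>\tilde t_{\alpha,n}\}$. By Lemma
\ref{lem:cone} with $\K=\tilde\K_0$, this last event has probability at most
$\alpha+o(1)$. Lemma \ref{lem:exact} and the portmanteau theorem yield
$\limsup_nP(T_n>\tilde t_{\alpha,n})\leq\alpha-P(g_0\in O)<\alpha$.
\hfill$\Box$

\end{document}
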